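# On the Cost of Collaboration in Gaussian Pairwise Collaborative Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian pairwise collaborative network (PCN), a full-duplex relay pair assists a source pair while carrying its own message. We ask how much rate this assistance costs. We prove that if the relay pair keeps its interference-free capacity, and its receiver hears both transmitters, then that receiver learns the message of the source pair up to a vanishing rate. This holds for all codes and all finite gains of the collaboration and feedback links. It gives the exact corner point of the capacity region, achieved by decode-and-forward, in three cases: the link between the receivers exceeds an explicit threshold, the destination does not hear the relay transmitter, or the relay receiver is silent. Above the threshold, with all links present, a small extra rate $\delta$ for the source pair costs the relay pair between $\exp(-K\delta^{-60})$ and $\exp(-c/\delta)$. Finally, suppose that all links are present and that the direct signal-to-noise ratio (SNR) of the source is below the sum of its SNRs at the two relay users. Then collaboration improves both rates at every non-collaborative operating point where the relay pair is below its capacity.

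## I. Introduction

A wireless relay usually has traffic of its own, which the relay channel of van der Meulen [1] and of Cover and El Gamal [2] leaves out. Astaneh, Gazor and Behroozi [3] introduced the PCN to account for it. The source pair consists of the 1st and 4th users. The relay pair consists of the 2nd and 3rd users, both of whom may forward for the source pair. The authors of [3] derived a partial decode-and-forward region and compared it numerically with the interference channel (IFC), in which the pairs do not collaborate. Their scheme gave little or no gain when certain links were poor. Deciding when collaboration pays, and what it costs the relay pair, also requires a converse.

Several related networks have been studied. Tannious and Nosratinia [4] treated a relay with private messages. Høst-Madsen [5] and Tuninetti [6] gave outer bounds for cooperating pairs. Prabhakaran and Viswanath [7] and Cardone, Tuninetti and Knopp [8] obtained constant-gap results. Such results do not locate the corner at which one pair gives up nothing. For the weak IFC, Costa [9] claimed that at this corner the receiver of that pair must decode the interference. Sason [10] found a gap in the proof, and Polyanskiy and Wu [11] settled the claim using Talagrand's inequality. Bustin, Poor and Shamai [12] studied it through estimation theory. These arguments use the independence of the inputs, which collaboration destroys. The claim is false when the transmitter knows the interference in advance [13]. Jovičić and Viswanath [14] studied a related no-loss constraint under such noncausal knowledge.

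In this paper, we prove that Costa's claim survives causal collaboration and noisy feedback, provided that the 3rd user hears both transmitters. To our knowledge this is new even when only the transmitters collaborate. Section II gives the model, and Sections III and IV give two coding schemes. Section V proves the converse, which is the main result. Section VI derives the capacity results and revisits the examples of [3]. Section VII concludes.

## II. System Model

After scaling, the additive white Gaussian noise (AWGN) PCN is

$$
\begin{aligned}
Y_2&=g_{12}X_1+g_{32}X_3+Z_2,\\
Y_3&=g_{13}X_1+g_{23}X_2+Z_3,\\
Y_4&=g_{14}X_1+g_{24}X_2+g_{34}X_3+Z_4 .
\end{aligned}
$$

The noises are independent and i.i.d. $\mathcal N(0,1)$. Here $g_{ij}=\sqrt{s_{ij}}$, where $s_{ij}$ is the SNR from the $i$th to the $j$th user. **We assume throughout that $s_{13}>0$ and $P:=s_{23}>0$.** The PCN is *fully connected* if all seven SNRs are positive. The IFC is the case $s_{12}=s_{32}=s_{34}=0$.

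The messages $W_1,W_2$ are independent and uniform, and are decoded by the 4th and 3rd users, respectively. In a code of length $n$, the vector $X_1$ is a function of $W_1$, the symbol $X_{2t}$ is a function of $(W_2,Y_2^{t-1})$, and $X_{3t}$ is a function of $Y_3^{t-1}$. Each input satisfies $\sum_t\mathbb EX_{it}^2\le n$. A rate pair is achievable if it is a limit of rates of codes with vanishing average error probability.

Logarithms are natural, and $\mathcal C(x)=\frac12\log(1+x)$. The largest possible $R_2$ is $\mathcal C(P)$. We study

$$R^\star(\epsilon)=\max\{R_1:(R_1,\mathcal C(P)-\epsilon)\text{ is achievable}\}.$$

For $\rho\in[0,1]$ and $j\in\{2,4\}$, put $q_j=s_{1j}+s_{3j}+2\rho\sqrt{s_{1j}s_{3j}}$ and

$$
\begin{aligned}
\phi_1(\rho)&=\mathcal C\big((1-\rho^2)s_{13}/(1+P)\big),\\
\phi_2(\rho)&=\mathcal C(q_4+s_{24})-\mathcal C(\min\{P,s_{24}\}),\\
\phi_3(\rho)&=\mathcal C(\max\{q_2,q_4\}).
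\end{aligned}
$$

We write $R^\circ=\phi_1(0)$.

For $a\in\mathbb R^n$, let $|a|^2=\frac1n\sum_ta_t^2$. For random vectors, let $\langle A,A'\rangle=\frac1n\sum_t\mathbb EA_tA'_t$ and $\|A\|^2=\langle A,A\rangle$. The constant $K$ may change from line to line. It depends only on the SNRs unless stated otherwise. We use three known facts.

**(T)** *Talagrand's inequality* [15]. Any law $\mu$ can be coupled with $\mathcal N(0,vI)$ at expected squared Euclidean distance at most $2vD(\mu\|\mathcal N(0,vI))$. In one dimension the increasing coupling suffices. We also use the conditional form: for a standard Gaussian $N\in\mathbb R^n$ and any $\Xi$, there is a standard Gaussian $N^0$, independent of $\Xi$, with $\|N-N^0\|^2\le 2I(N;\Xi)/n$.

**(L)** *Kirszbraun's theorem* [16]. An $L$-Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ has an $L$-Lipschitz extension to $\mathbb R^n$.

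**(E)** Let $N$ be standard Gaussian and independent of $(A,\Xi)$, with $\|A\|<\infty$. Then $i(s)=\frac1nI(A;\sqrt sA+N|\Xi)$ is nondecreasing and concave, with $i(0)=0$ [17]. By the conditional entropy power inequality [18], $(e^{2i(s)}-1)/s$ is nonincreasing.

## III. Collaboration via Decode-and-Forward

**Proposition 1.** $R^\star(0)\ge\max_\rho\min\{\phi_1,\phi_2,\phi_3\}$.

*Proof.* We use standard block Markov coding [2], [3], [18]. Messages $w_b$ of the source pair and $v_b$ of the relay pair, $b=1,\dots,B$, are sent in $B+2$ blocks. Messages outside this range are fixed.

*Random Codebook Construction:* Draw independent Gaussian codewords $u(w,w',w'')$, $x_3(w',w'')$ and $x_2(v,w'')$, with variance just below one. Put $x_1=\sqrt{1-\rho^2}\,u+\rho x_3$.

*Encoding:* In block $b$, use $(w,w',w'',v)=(w_b,w_{b-1},w_{b-2},v_b)$.

*Decoding:*

1. After block $b$, the 3rd user decodes $w_b$, treating $x_2$ as noise, and then $v_b$. This is reliable if $R_1<\phi_1$ and $R_2<\mathcal C(P)$.
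2. The 2nd user decodes $w_{b-1}$ from blocks $b-1$ and $b$. This is reliable if $R_1<I(U;Y_2|X_3)+I(X_3;Y_2)=\mathcal C(q_2)$.
3. The 4th user decodes backward. Knowing $w_b$ and $w_{b-1}$, it looks for a $w_{b-2}$ that is typical with block $b$ for some $v$. A wrong index changes all three codewords, so $R_1+R_2<\mathcal C(q_4+s_{24})$ suffices.

Alternatively, drop $w''$ and step 2, and let the 4th user decode $w_{b-1}$ from block $b$. If it treats $x_2$ as noise, it needs $R_1<\mathcal C(q_4+s_{24})-\mathcal C(s_{24})$. This proves the claim for $s_{24}\le P$. If it searches over $v$, it needs $R_1<\mathcal C(q_4)$ and the sum constraint of step 3. The better of this variant and the first scheme proves the claim for $s_{24}>P$. ∎

## IV. Collaboration via Quantized Feedback

Call a rate pair *basic* if it is achievable in the IFC, or by the schemes of Section III with the power of the 3rd user reduced below one. Put $s^*=s_{13}+\min\{s_{12},s_{14}\}$. For $p\in[0,P]$, let

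$$r_1(p)=\mathcal C\Big(\frac{s^*}{1+p}\Big),\qquad r_2(p)=\mathcal C(p)+\mathcal C\Big(\frac{P-p}{1+p+s_{13}}\Big).$$

**Proposition 2.** Let the PCN be fully connected and let $(R_1,R_2)$ be basic. Fix $p\in(0,P]$ and $\eta>0$. There are $c,K>0$, depending on these data, such that for all small $d>0$ the pair

$$(1-\lambda)(R_1,R_2)+\lambda\big(r_1(p)-\eta,\ r_2(p)-Kd\big),\qquad\lambda=\frac c{\log(1/d)},$$

is achievable.

The relay pair runs the Schalkwijk–Kailath recursion [19], whose decoder uses a single linear combination of the outputs. The 1st user transmits in the null space of that combination. Related linear feedback schemes for interference appear in [20], [21]. Fine quantization on a small fraction of the time is the flash helping idea of [22].

*Proof.* We use $k$ special blocks of length $\ell$. Each is followed by a period of length $\ell(1-\lambda)/\lambda$, in which a code for $(R_1,R_2)$ is run. By expurgation we may assume that its codewords have bounded power.

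In each block of these periods, the 3rd user superimposes an independent Gaussian codeword, using its spare power. The 2nd and 4th users decode this codeword first and subtract it. The rest of their signal is independent of its codebook and has bounded empirical power. Nearest neighbor decoding is therefore reliable at some rate $r_0>0$ [23]. This gives a digital link from the 3rd user to both of them, at no cost in $(R_1,R_2)$. In the special blocks the 3rd user is silent.

*Random Codebook Construction:* Put

$$\alpha=\frac p{1+p},\quad\kappa=\frac1{\sqrt{1+p}}+\frac{\alpha d}{\sqrt p},\quad\bar\kappa=\sqrt{1-\kappa^2},\quad v=\frac k{k-1+\bar\kappa^{-2}},$$

with $d$ so small that $\kappa<1$. Draw independent Gaussian codebooks of length $\ell$. The 1st user has codewords $A_1,\dots,A_{k-1}$ of variance $v$. The 2nd user has $V_1$ of variance $p$ and $O_1,\dots,O_k$ of variance $P-p$. Each codeword carries a separate submessage.

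*Encoding:* In special block $j$ the 1st user sends $U_j$, where $D_1=0$ and

$$U_j=\kappa A_j-\bar\kappa D_j,\quad D_{j+1}=\bar\kappa A_j+\kappa D_j\quad(j<k),\qquad U_k=-D_k/\bar\kappa .$$

Each $D_j$ has variance at most $v$, so the average power is at most one. With $D_{k+1}=0$ we have $D_j=-\bar\kappa U_j+\kappa D_{j+1}$. Hence

$$\sum_{j=1}^k\kappa^{j-1}U_j=0.\tag1$$

The 2nd user sends $(V_j+O_j)/g_{23}$. The 3rd user decodes and subtracts $O_j$, and rounds each symbol to a multiple of $d$. It obtains

$$Q_j=g_{13}U_j+V_j+Z_{3,j}+E_j,$$

where the entries of $E_j$ are at most $d$ in magnitude. It sends $Q_j$ and the index of $O_j$ over the digital link. The 2nd user decodes $A_j$ if $j<k$, computes $U_j$, and sets

$$V_{j+1}=\big(V_j-\alpha(Q_j-g_{13}U_j)\big)/\kappa.\tag2$$

If $V_j$ has power at most $p$, the numerator has root mean square at most $\sqrt{(1-\alpha)^2p+\alpha^2}+\alpha d=\kappa\sqrt p$. So every $V_j$ has power at most $p$.

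*Decoding:* To bound the probability of a first error, we analyze the system with all earlier decisions replaced by the true values. All signals are then i.i.d. across the $\ell$ positions. A Gaussian symbol of variance $a$ that can be estimated with mean square error $e$ supports any rate below $\frac12\log(a/e)$.

1. Up to an error $Kd$, the signal $V_j$ is a linear function of $V_1$ and past noises. So $g_{13}U_j+V_j+Z_{3,j}$ has power at most $1+p+s_{13}+Kd$, averaged over $j$. It is independent of $O_j$. By convexity, the $O_j$ support the average rate $\mathcal C\big(\frac{P-p}{1+p+s_{13}}\big)-Kd$.
2. The 2nd user knows $D_j$ and $V_j$. It therefore has $g_{12}\kappa A_j+Z_{2,j}$ and $g_{13}\kappa A_j+Z_{3,j}+E_j$. Linear estimation gives the rate $\mathcal C((s_{12}+s_{13})\kappa^2v)-Kd$ for $A_j$.
3. By (1) and (2), $V_1-\alpha\sum_j\kappa^{j-1}Q_j=\kappa^kV_{k+1}$. So the 3rd and 4th users can decode $V_1$ at rate $k\log(1/\kappa)\ge k(\mathcal C(p)-Kd)$.
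4. The 4th user then repeats step 2 and (2) for $j=1,2,\dots$, with $s_{14}$ in place of $s_{12}$. At stage $j$ it knows $V_j+O_j$ and removes it from $Y_4$.

Per special channel use, the relay pair obtains $r_2(p)-Kd$. The source pair obtains $\frac{k-1}k\big(\mathcal C(s^*\kappa^2v)-Kd\big)$, which exceeds $r_1(p)-\eta$ for a large fixed $k$ and small $d$.

The digital link must carry at most $\log(1/d)+K$ nats per special channel use, so $c=r_0/2$ suffices. An arbitrarily small power back-off, with each encoder falling silent when its budget is spent, enforces the power constraints. ∎

## V. Necessity of Decoding at the Relay Pair

**Theorem 1.** Let $s_{13},s_{23}>0$, and let the other SNRs be arbitrary. There are $K,\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$, every code with

$$I(W_2;Y_3)\ge n(\mathcal C(P)-\epsilon)\tag3$$

satisfies

$$H(W_1|Y_3)\le H(W_1|Y_4)+nK\big(\log(1/\epsilon)\big)^{-1/60}.$$

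The proof has three steps. First, $g_{23}X_2-PZ_3$ is almost orthogonal to every Lipschitz function of $Y_3$. Second, a causal predictor of the source signal is close to such a function. Third, these two facts force the prediction error to be small.

Write $Z_2=Z_2'+Z_2''$, with independent parts of variance $1/2$. Let $Z_0$ be a standard Gaussian vector independent of the network. Define

$$T_t=(g_{12}X_{1t}+Z'_{2t},\ \ g_{14}X_{1t}+Z_{4t},\ \ X_{1t}+Z_{0t}),\qquad F_t=g_{32}X_{3t}+Z''_{2t}.$$

We abbreviate

$$\Omega=(W_1,T),\quad M=(W_2,Z_2''),\quad X=g_{23}X_2,\quad Z=Z_3,\quad G=X+Z,\quad Y=Y_3 .$$

The variables $\Omega,M,Z$ are independent, and $Y=g_{13}X_1+G$. The symbol $X_t$ is a function $x_t(W_2,T^{t-1},F^{t-1})$, and hence a function of $(M,T^{t-1},Y^{t-1})$. It follows that $Y_4$ is a function of $(M,Y,T)$ and that $h(Y|\Omega,M)=h(Z)$.

By (3), independence and $\|G\|^2\le1+P$,

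$$n(\mathcal C(P)-\epsilon)\le I(M;Y)\le I(M;Y|W_1)\le I(M;Y|\Omega)\le I(M,T;Y|W_1)\le n\mathcal C(P).$$

This chain gives

$$I(\Omega;M|Y)\le n\epsilon,\qquad I(T;M,Y|W_1)\le n\epsilon,\tag4$$

$$h(Y|W_1)\ge h(Y|\Omega)\ge\tfrac n2\log\big(2\pi e(1+P)\big)-n\epsilon.\tag5$$

**Lemma 1.** Let $m\ge2$ be an integer with $\epsilon\le m^{-m-1}$. Let $\psi(\omega,x)\in[-1,1]^n$ be measurable and $L$-Lipschitz in $x\in\mathbb R^n$, with $L\ge1$. Then

$$|\langle\psi(\Omega,G),X-PZ\rangle|\le KL/\sqrt m .$$

*Proof.* We suppress the argument $\Omega$.

*A scale of the noise that the feedback misses.* Write $Z=\mathsf B(1)$, where $\mathsf B$ is an $n$-dimensional Brownian motion independent of $(\Omega,M)$. The symbol $X_{3t}$ is determined by $(\mathsf B,\Omega,W_2,F^{t-1})$. Therefore

$$I(\mathsf B;F|\Omega,W_2)\le h(F)-h(Z_2'')\le n\mathcal C(2s_{32}).$$

Apply the chain rule to $\mathsf B(1)-\mathsf B(m^{-2})$ followed by the independent increments $\mathsf B(m^{-j})-\mathsf B(m^{-j-1})$, $j=2,\dots,m+1$. For some $\sigma=m^{-j}\in[\epsilon,m^{-2}]$, we obtain

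$$I\big(\mathsf B(\sigma)-\mathsf B(\sigma/m);\Xi\big)\le nK/m,\qquad\Xi=\big(\Omega,W_2,F,\mathsf B(1)-\mathsf B(\sigma)\big).$$

Put $N=\mathsf B(\sigma)/\sqrt\sigma$. The increment above, scaled to unit variance, is within $\sqrt{2/m}$ of $N$. By (T), there is a standard Gaussian $N^0$, independent of $\Xi$, with

$$\|N-N^0\|\le K/\sqrt m.\tag6$$

*A Gaussian approximation that is exactly independent of $N$.* The vector $G^-=G-\sqrt\sigma N$ is a function of $\Xi$. Let $\mathcal H_t=(\Omega,N,F^{t-1},G^-_1,\dots,G^-_{t-1})$. The conditional density of $F_u$ given the past depends only on $Y^{u-1}$, which $\mathcal H_u$ determines. So the law of $W_2$ given $\mathcal H_t$ is proportional to

$$\prod_{u<t}\exp\Big(-\frac{(G^-_u-x_u(w_2,T^{u-1},F^{u-1}))^2}{2(1-\sigma)}\Big).$$

Consequently the law $\mu_t$ of $G^-_t$ given $\mathcal H_t$ is a Gaussian mixture that does not involve $N$.

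Let $\Gamma_t$ be the image of $G^-_t$ under the increasing map that carries $\mu_t$ to $\nu=\mathcal N(0,1+P-\sigma)$. Then $\Gamma$ is a function of $\Xi$. Each $\Gamma_t$ is independent of $\mathcal H_t$, which determines $\Gamma^{t-1}$. Thus $\Gamma$ is i.i.d. with law $\nu$ and independent of $(\Omega,N)$.

Since $I(W_2;F_t|\mathcal H_t,G^-_t)=0$, the chain rule gives

$$\sum_th(G^-_t|\mathcal H_t)-\tfrac n2\log\big(2\pi e(1-\sigma)\big)=I(W_2;G^-,F|\Omega,N)\ge I(W_2;Y).$$

Using (3) and $\|G^-\|^2\le1+P-\sigma$, we get

$$\frac1n\sum_t\mathbb ED(\mu_t\|\nu)\le\frac12\log\frac{1+P-\sigma}{(1-\sigma)(1+P)}+\epsilon\le2\sigma .$$

By (T),

$$\|G^--\Gamma\|\le K\sqrt\sigma.\tag7$$

*Comparison.* Let $\bar\psi(x)=\mathbb E_{N'}\psi(x+N'/\sqrt m)$, where $N'$ is a new standard Gaussian vector. Then $\bar\psi$ is $L$-Lipschitz and $|\bar\psi-\psi|\le L/\sqrt m$.

Put $G^*=\Gamma+\sqrt\sigma N$. Gaussian regression gives $\mathbb E[N|\Omega,M,Z]=\sqrt\sigma Z$ and $\mathbb E[N|\Omega,G^*]=\sqrt\sigma G^*/(1+P)$. With $J(x)=\bar\psi(G^-+\sqrt\sigma x)-\bar\psi(\Gamma+\sqrt\sigma x)$, it follows that

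$$\langle J(N),N\rangle=\sqrt\sigma\Big(\langle\bar\psi(G),Z\rangle-\frac{\langle\bar\psi(G^*),G^*\rangle}{1+P}\Big).\tag8$$

The map $J$ is $2L\sqrt\sigma$-Lipschitz, and $|J|\le L|G^--\Gamma|$. By (6) and (7), replacing $N$ by $N^0$ changes the left side of (8) by at most $KL\sqrt{\sigma/m}$.

Next put $S=\sqrt\sigma N^0+N'/\sqrt m$. Then

$$\langle J(N^0),N^0\rangle=\big\langle\psi(G^-+S)-\psi(\Gamma+S),\ \mathbb E[N^0|\Xi,S]\big\rangle .$$

The first factor has norm at most $KL\sqrt\sigma$. The second has norm $\sqrt{\sigma/(\sigma+1/m)}\le1/\sqrt m$.

Hence the bracket in (8) is at most $KL/\sqrt m$ in absolute value. Replacing $G^*$ by $G$, and $\bar\psi$ by $\psi$, changes it by at most $KL/\sqrt m$. The lemma follows because $G-(1+P)Z=X-PZ$. ∎

**Lemma 2.** Let $0<\tau\le1$ and $\|A-A'\|^2\le\tau^3$. Let $(N_t,N'_t)$ be i.i.d. jointly Gaussian pairs of standard variables with correlation $1-\tau$, independent of $(\Xi,A,A')$. Then

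$$I(\Xi;A'+\sqrt\tau N'\,|\,A+\sqrt\tau N)\le n\tau .$$

*Proof.* The difference of the two observations has power at most $\tau^3+2\tau^2$. Given $(\Xi,A,A',N)$, the vector $A'+\sqrt\tau N'$ has independent Gaussian entries of variance $\tau^2(2-\tau)$. So the information is at most $\frac n2\log\frac{2+\tau}{2-\tau}\le n\tau$. ∎

Let $\theta(u)=u/(1+|u|)$ and $\xi_t=\theta(X_{1t}+Z_{0t})$. This is a bounded function of $T_t$. For side information $A$, define the causal predictor $\hat\xi[A]_t=\mathbb E[\xi_t|A,T^{t-1}]$. Pinsker's inequality and the chain rule give

$$\|\hat\xi[A,A']-\hat\xi[A]\|^2\le\tfrac2nI(T;A'|A).\tag9$$

**Lemma 3.** Let $0<\beta\le1/4$ and $\epsilon\le\beta^4$. There is a measurable $\psi(T,y)\in[-1,1]^n$, which is $4\beta^{-6}$-Lipschitz in $y$, such that $\|\hat\xi[M,Y]-\psi(T,Y)\|\le K\beta$.

*Proof.* Put $\tau=\beta^4$, $\gamma=\beta^6$ and $Y^\tau=Y+\sqrt\tau N$, with a new standard Gaussian $N$. By (4), (5) and $h(Y)\le h(Y^\tau)$,

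$$I(T;M,Y|Y^\tau)\le I(\Omega;M,Y)-I(\Omega;Y^\tau)\le n\epsilon+h(Y^\tau|\Omega)-h(Y|\Omega)\le n(2\epsilon+\tau/2).$$

Let $f(T,Y)$ be the average of $\hat\xi[Y^\tau]$ over $N$. By (9) and Jensen's inequality, $\|\hat\xi[M,Y]-f(T,Y)\|^2\le5\tau$. It remains to approximate $f$.

*Continuity under couplings.* Suppose that $(T,Y')$ has the law of $(T,Y)$ and that $\|Y-Y'\|\le\gamma$. Add the noises of Lemma 2 to $Y$ and $Y'$. By that lemma and (9), the predictor based on either noisy vector is within $\sqrt{2\tau}$ of the predictor based on both. Averaging over the noises gives

$$\|f(T,Y)-f(T,Y')\|^2\le8\tau.\tag{10}$$

*Removing a small set.* Choose $r$ with $\Pr(|Y|>r)\le\tau$. Partition $\{|y|\le r\}\times[-1,1]^n$ into finitely many Borel cells, of diameter at most $\beta\gamma$ in each of the two factors. Choose a point $(y_c,f_c)$ in each cell $c$. Say that $c$ and $c'$ *conflict* if $|y_c-y_{c'}|\le\gamma/2$ and $|f_c-f_{c'}|>3\beta$.

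Given $T$, assign to each cell its conditional probability of containing $(Y,f(T,Y))$. Go through the conflicting pairs in a fixed order. At each pair, remove from both cells the smaller of their remaining masses, and call this amount $\mu_{cc'}$.

These amounts define a coupling given $T$. With probability $\mu_{cc'}$, draw $Y$ and $Y'$ from the conditional laws in $c$ and $c'$, respectively. With the same probability, do the reverse. On the remaining mass put $Y'=Y$.

Both marginals are correct, and $|Y-Y'|\le\gamma$ always. On the removed mass, $|f(T,Y)-f(T,Y')|>\beta$. By (10), the expected removed mass is at most $8\beta^2$.

Call a cell *live* if it retains positive mass. No two live cells conflict, and $(Y,f(T,Y))$ lies in a live cell with probability at least $1-9\beta^2$.

*Extension.* Choose a maximal family of live cells whose points $y_c$ are at least $\beta\gamma$ apart. On this family the map $y_c\mapsto f_c$ is $4/\gamma$-Lipschitz. Indeed, its increments are at most $3\beta$ at distances up to $\gamma/2$, and at most $2$ otherwise. Extend it by (L) and project onto $[-1,1]^n$ to obtain $\psi(T,\cdot)$. If no cell is live, take $\psi=0$.

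The map depends on $T$ only through the finite set of live cells, so it is measurable. On a live cell, maximality gives $|\psi-f|\le(4/\gamma)(2\beta\gamma)+3\beta+\beta=12\beta$. Elsewhere $|\psi-f|\le2$. Hence $\|\psi-f\|\le K\beta$. ∎

*Proof of Theorem 1.* Let $m$ be the largest integer with $m^{m+1}\le1/\epsilon$, and put $\beta=m^{-1/14}$. Lemmas 1 and 3 apply when $\epsilon_0$ is small.

Let $e=\xi-\hat\xi[M,Y]$. Apply Lemma 1 to $\xi$, which depends only on $\Omega$, and to the map $\psi(T,g_{13}X_1+G)$ of Lemma 3. This gives

$$|\langle e,X-PZ\rangle|\le K(\beta+\beta^{-6}m^{-1/2})\le K\beta .$$

Now $X-PZ=(1+P)X-PY+Pg_{13}X_1$. Both $X_t$ and $Y_t$ are functions of $\mathcal F_t=(M,Y,T^{t-1})$, so they are orthogonal to $e_t$. Since $Pg_{13}>0$,

$$\langle e,X_1\rangle\le K\beta.\tag{11}$$

Let $U=X_{1t}$, and let $U'$ be a conditionally independent copy of $U$ given $\mathcal F_t$. The noise $Z_{0t}$ is independent of $(U,U',\mathcal F_t)$. Therefore

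$$
\begin{aligned}
2\mathbb E[e_tU]&=\mathbb E\big[(\theta(U+Z_{0t})-\theta(U'+Z_{0t}))(U-U')\big]\\
&\ge\mathbb E\frac{(U-U')^2}{(1+|U+Z_{0t}|)(1+|U'+Z_{0t}|)}.
\end{aligned}
$$

The expectation of the denominator, averaged over $t$, is at most $(1+\sqrt2)^2$. By (11) and the Cauchy–Schwarz and Jensen inequalities,

$$\frac1n\sum_t\mathbb E\big|X_{1t}-\mathbb E[X_{1t}|\mathcal F_t]\big|\le K\sqrt\beta.\tag{12}$$

For a standard normal scalar $N$ and any $\zeta$, possibly dependent on $N$, we have

$$h(N+\zeta)\le h(N)+2\sqrt{\mathbb E|\zeta|}.\tag{13}$$

To see this, let $\ell(x)=x^2/2$ for $|x|\le a$, and $\ell(x)=a|x|-a^2/2$ otherwise. Then $\mathbb E\ell(N+\zeta)\le\frac12+a\mathbb E|\zeta|$ and $\int e^{-\ell}\le\sqrt{2\pi}(1+1/a)$. Use $h\le\mathbb E\ell+\log\int e^{-\ell}$ and optimize over $a$.

From each of the three components of $T_t$, subtract the corresponding multiple of $\mathbb E[X_{1t}|\mathcal F_t]$. By (12), (13) and concavity,

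$$h(T|M,Y)=\sum_th(T_t|\mathcal F_t)\le h(T|W_1)+nK\beta^{1/4}.$$

Together with (4), this gives $I(W_1;M,T|Y)\le n(2\epsilon+K\beta^{1/4})$. Since $(M,Y,T)$ determines $Y_4$,

$$H(W_1|Y)\le H(W_1|Y_4)+nKm^{-1/56}.$$

The theorem follows from $(m+2)\log(m+1)>\log(1/\epsilon)$. ∎

## VI. Capacity Results for AWGN PCNs

We first let the relay pair give up nothing. Put $\Delta=\mathcal C(P+s_{24})-\mathcal C(\max\{P,s_{24}\})$, which is at most half a bit.

**Theorem 2.** If $s_{13},s_{23}>0$, then

$$\max_\rho\min\{\phi_1,\phi_2,\phi_3\}\le R^\star(0)\le\max_\rho\min\{\phi_1,\phi_2+\Delta\}.$$

The bounds differ by at most half a bit if $s_{24}\le s_{23}$. The lower bound is exact in each of the following cases.

1. $\phi_1(0)\le\min\{\phi_2(0),\phi_3(0)\}$. Then $R^\star(0)=R^\circ$. This case holds whenever
$$\frac{s_{13}}{1+s_{23}}\le\frac{s_{14}+s_{34}}{1+s_{24}}.\tag{14}$$
2. $s_{24}=0$.
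3. $s_{32}=s_{34}=0$, which is the causal cognitive interference channel of [8].

*Proof.* The lower bound is Proposition 1. Suppose that $(R_1,\mathcal C(P))$ is achievable. By Fano's inequality, for each $\epsilon>0$ some code satisfies (3), $H(W_1)\ge n(R_1-\epsilon)$ and $H(W_1|Y_4)\le n\epsilon$.

Let $\bar X_t=\mathbb E[X_t|W_1,Y_3^{t-1}]$. Then $h(Y_3|W_1)\le\frac n2\log\big(2\pi e(1+P-\|\bar X\|^2)\big)$, so (5) gives $\|\bar X\|\le K\sqrt\epsilon$. Hence $|\langle X_2,X_1\rangle|$ and $|\langle X_2,X_3\rangle|$ are at most $K\sqrt\epsilon$.

Put $\rho_0=\langle X_1,X_3\rangle$ and $\rho=|\rho_0|$, so that $\|X_1-\rho_0X_3\|^2\le1-\rho^2$. Since $Y_3^{t-1}$ determines $X_{3t}$, we have $h(Y_3)\le\sum_th(Y_{3t}-g_{13}\rho_0X_{3t})$. Gaussian entropy bounds and (5) now give

$$I(W_1;Y_3)\le n(\phi_1(\rho)+K\sqrt\epsilon),\tag{15}$$

$$h(Y_4)-h(Z_4)\le n(\mathcal C(q_4+s_{24})+K\sqrt\epsilon).\tag{16}$$

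By Theorem 1 and (15),

$$R_1\le\phi_1(\rho)+K(\log(1/\epsilon))^{-1/60}.\tag{17}$$

Next we use a standard sum-rate argument [5], [6]. Since $I(W_2;Y_3)\le I(W_2;Y_3,Y_4|W_1)$,

$$I(W_1;Y_4)+I(W_2;Y_3)\le h(Y_4)-h(Z_4)+h(Y_3|Y_4,W_1)-h(Z_3).$$

Moreover,

$$h(Y_3|Y_4,W_1)\le\sum_th(g_{23}X_{2t}+Z_{3t}\,|\,g_{24}X_{2t}+Z_{4t})\le h(Z_3)+n\mathcal C\Big(\frac P{1+s_{24}}\Big).$$

With (3) and (16), this yields $R_1\le\phi_2(\rho)+\Delta+K\sqrt\epsilon$. Letting $\epsilon\to0$ proves the upper bound, and case 1 follows. If $s_{24}\le P$, then $\phi_2\le\phi_3$. This gives the half-bit claim, and also case 2, where $\Delta=0$.

In case 3, the input $X_2$ is independent of $(Z_3,Z_4)$, and $\phi_2,\phi_3$ do not depend on $\rho$. By (5) and (E),

$$h(Y_4|W_1)-h(Z_4)\ge n\big(\mathcal C(\min\{P,s_{24}\})-\epsilon\big).$$

With (16), this gives $R_1\le\phi_2$.

It remains to show that $R_1\le\phi_3$. Fix $\tau\in(0,1/2)$ and put $\bar s=\max\{s_{12},s_{14}\frac{1+\tau}{1-\tau}\}$. Realize $Y_2$ as a degraded version of $A=\sqrt{\bar s}X_1+Z_A$, with $Z_A$ standard Gaussian. Split $Z_4=Z_4'+Z_4''$ into independent parts of variances $1-\tau$ and $\tau$. Put $\Xi=(W_2,\ g_{24}X_2+Z_4'')$. Then $W_1\to A\to\Xi$ is a Markov chain.

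By (3), $I(X_2;Y_3|W_1,W_2)\le n\epsilon$. Monotonicity and concavity in (E) then give

$$I(Z_A;W_1,\Xi)\le I(X_2;g_{24}X_2+Z_4''|W_1,W_2)\le nK\epsilon/\tau .$$

For small $\epsilon$, (T) provides $A'=\sqrt{\bar s}X_1+Z'_A$ with $\|A-A'\|^2\le\tau^3$, where $Z_A'$ is standard Gaussian and independent of $(W_1,\Xi)$. Given $(W_1,\Xi)$, the observation $g_{14}X_1+Z_4'$ is stochastically degraded with respect to $A'+\sqrt\tau N'$. Lemma 2, applied to $(W_1,\Xi)$, gives

$$I(W_1;Y_4)\le I(W_1;\Xi,A'+\sqrt\tau N')\le I(W_1;\Xi,A+\sqrt\tau N)+n\tau\le n(\mathcal C(\bar s)+\tau).$$

Let $\epsilon\to0$ and then $\tau\to0$. ∎

Case 3 with $s_{12}=0$ recovers the known corner of the IFC:

$$R^{\rm ifc}=\min\big\{R^\circ,\ \mathcal C(s_{14}+s_{24})-\mathcal C(\min\{P,s_{24}\}),\ \mathcal C(s_{14})\big\}.$$

**Corollary.** Let $s_{13},s_{23},s_{34}>0$. Then $R^\star(0)>R^{\rm ifc}$ if and only if $R^{\rm ifc}<R^\circ$. In particular, if $s_{13}\le s_{14}$, the relay pair cannot help at zero cost, however strong the collaboration links are.

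*Proof.* We always have $R^\star(0)\le R^\circ$. Since $s_{34}>0$, the values $\phi_2(0)$ and $\phi_3(0)$ strictly exceed the second and third terms of $R^{\rm ifc}$, respectively. If $s_{13}\le s_{14}$, both of those terms are at least $R^\circ$. ∎

We next let the relay pair give up a small rate $\epsilon$. In the weak IFC this buys only $O(\sqrt\epsilon)$ for the source pair [11]. In the PCN it buys more than any power of $\epsilon$.

**Theorem 3.** Let the PCN be fully connected, with $\phi_1(0)<\min\{\phi_2(0),\phi_3(0)\}$. Strict inequality in (14) suffices. Then there are $c,K>0$ such that, for all small $\epsilon>0$,

$$\frac c{\log(1/\epsilon)}\le R^\star(\epsilon)-R^\star(0)\le\frac K{(\log(1/\epsilon))^{1/60}} .$$

*Proof.* By Theorem 2, $R^\star(0)=R^\circ$. The upper bound follows from (17) with $2\epsilon$ in place of $\epsilon$.

The strict inequality survives a small reduction of the power of the 3rd user, so $(R^\circ,\mathcal C(P))$ is basic. Also $r_1(P)>R^\circ$ and $r_2(P)=\mathcal C(P)$. Apply Proposition 2 with $p=P$, $\eta=(r_1(P)-R^\circ)/2$ and $d=\epsilon$. The source pair gains $\lambda\eta$, and the relay pair loses $\lambda K\epsilon\le\epsilon$. ∎

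Finally, we consider the other operating points of the IFC.

**Theorem 4.** Let the PCN be fully connected, with $s_{14}<s_{12}+s_{13}$. If $(R_1,R_2)$ is achievable in the IFC and $R_2<\mathcal C(P)$, then $(R_1+\delta,R_2+\delta)$ is achievable in the PCN for some $\delta>0$.

*Proof.* We use the outer bound argument of Sato [24] and Kramer [25]. Put $\bar s=\max\{s_{13},s_{14}\}$, so that $\bar s<s^*$. For an IFC code, define $a\in[0,1]$ by $I(X_1;\sqrt{\bar s}X_1+N)=n\mathcal C(\bar sa)$. Along a subsequence on which $a$ converges, Fano's inequality and (E) give

$$R_1\le\mathcal C(\bar sa),\qquad R_2\le\mathcal C(s_{13}+P)-\mathcal C(s_{13}a).$$

Take $p_0=\min\{P,1/a-1\}$, with $p_0=P$ if $a=0$. Then $R_2\le r_2(p_0)$ and $3\eta:=r_1(p_0)-R_1>0$.

Fix $\zeta>0$. Apply Proposition 2 with $p>0$ close to $p_0$ and $d$ small. For some $\lambda\in(0,1)$, we achieve at least $(R_1+\lambda\eta,\ R_2-\lambda\zeta)$.

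Time-share this pair with $(0,\mathcal C(P))$, giving the latter the weight $\lambda\eta/(2(R_1+\eta))$. The source pair still gains at least $\lambda\eta/2$. The relay pair also gains, provided that $\zeta<\eta(\mathcal C(P)-R_2)/(2(R_1+\eta))$. ∎

As an example, place the users on a line in the order 1, 2, 3, 4, with equal powers and noise levels and with gains that decrease with distance. If $s_{14}\ge1$, then (14) holds strictly. Case 1 of Theorem 2, Theorem 3 and Theorem 4 therefore all apply.

The table evaluates Theorem 2 for the five scenarios of [3], where $s_{13}=s_{24}=10$ and $s_{32}=s_{23}$. Rates are in bits.

| Scenario | $s_{12}$ | $s_{14}$ | $s_{23}$ | $s_{34}$ | $R^{\rm ifc}$ | $R^\star(0)$ |
|---|---|---|---|---|---|---|
| a | 1 | 1 | 10 | 1 | 0.063 | 0.204 to 0.466 |
| b | 10 | 1 | 10 | 10 | 0.063 | 0.466 |
| c | 10 | 10 | 1 | 10 | 1.292 | 1.292 |
| d | 1 | 10 | 10 | 1 | 0.466 | 0.466 |
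| e | 10 | 10 | 10 | 10 | 0.466 | 0.466 |

In scenario b, the relay pair raises the source rate more than sevenfold at no cost, and no code does better. In scenarios c, d and e, every gain for the source pair has a positive cost.

Theorem 4 applies to all five scenarios. The scheme of [3] showed no equal-rate gain in scenario a and no enlargement of the region in scenario c. The capacity region has both.

## VII. Conclusion

A relay pair that keeps its full capacity, and whose receiver hears both transmitters, necessarily learns the source message up to a vanishing rate. This determines the corner of the capacity region in the three cases of Theorem 2. When the receivers are linked, it also decides exactly when help can be given at no cost. Under the conditions of Theorem 3, further help has a positive but exponentially small cost.

We have not determined the corner outside those three cases. The exponent $1/60$ is unlikely to be sharp. We also do not know whether Theorem 4 holds when $s_{14}\ge s_{12}+s_{13}$.

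## References

[1] E. C. van der Meulen, "Three-terminal communication channels," *Adv. Appl. Prob.*, vol. 3, 1971.

[2] T. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[3] S. A. Astaneh, S. Gazor and H. Behroozi, "On the capacity of pairwise collaborative networks," arXiv:0807.0868.

[4] R. Tannious and A. Nosratinia, "Relay channel with private messages," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[5] A. Høst-Madsen, "Capacity bounds for cooperative diversity," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[6] D. Tuninetti, "An outer bound for the memoryless two-user interference channel with general cooperation," arXiv:1204.3069.

[7] V. M. Prabhakaran and P. Viswanath, "Interference channels with source cooperation," arXiv:0905.3109, and "Interference channels with destination cooperation," arXiv:0907.2702.

[8] M. Cardone, D. Tuninetti and R. Knopp, "The two-user causal cognitive interference channel: Novel outer bounds and constant gap result for the symmetric Gaussian noise channel in weak interference," arXiv:1503.07372.

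[9] M. H. M. Costa, "On the Gaussian interference channel," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[10] I. Sason, "On achievable rate regions for the Gaussian interference channel," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[11] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," arXiv:1504.04419.

[12] R. Bustin, H. V. Poor and S. Shamai, "The effect of maximal rate codes on the interfering message rate," arXiv:1404.6690.

[13] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[14] A. Jovičić and P. Viswanath, "Cognitive radio: An information-theoretic perspective," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[15] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[16] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fund. Math.*, vol. 22, 1934.

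[17] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[18] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[19] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, Part I," *IEEE Trans. Inf. Theory*, vol. 12, 1966.

[20] J. Liu and N. Elia, "Writing on dirty paper with feedback," *Commun. Inf. Syst.*, vol. 5, 2005.

[21] M. Gastpar, A. Lapidoth, Y. Steinberg and M. Wigger, "Coding schemes and asymptotic capacity of the Gaussian broadcast and interference channels with feedback," arXiv:1003.6082.

[22] A. Lapidoth and G. Marti, "Encoder-assisted communications over additive noise channels," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[23] A. Lapidoth, "Nearest neighbor decoding for additive non-Gaussian noise channels," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

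[24] H. Sato, "On degraded Gaussian two-user channels," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[25] G. Kramer, "Outer bounds on the capacity of Gaussian interference channels," *IEEE Trans. Inf. Theory*, vol. 50, 2004.
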